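\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Exact Welfare Loss of Connected Grading Equilibria,\\ and Sharper Bounds for Early Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schools withhold grade information to place their students better, and employers hire before grades are known. In the Ostrovsky--Schwarz model with uniform abilities, Beyhaghi, Dikkala and Tardos proved that this costs at most a factor of $2$ in welfare. When welfare is ability times job quality, they placed the price of anarchy of connected grading equilibria between $1.07$ and $1.36$. We show that it is exactly $\frac12+\frac1{\sqrt3}\approx1.0774$, and give its exact value for every continuous ability distribution with support $[0,1]$.

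For uniform abilities and the same welfare, we lower the factor $2$ to $1.35$ for all grading equilibria, connected or not. We prove this bound also for early contracting with informative grades, provided the late market contains all abilities, and give a lower bound of $1.32$ there. Without that proviso, $2$ is tight. If every school is uniform and the late market is nonempty, the price of anarchy of this early contracting game is exactly $4-2\sqrt2$. Our improved bounds for uniform abilities extend, with constants at most $3/2$, to separable monotone welfare functions that are concave in each argument.
\end{abstract}

\section{Introduction}
We study how much welfare a placement market loses when jobs are filled on incomplete information about students. Information is lost in two ways:
\begin{itemize}
\item a school gives strong and weak students the same grade, to improve their average placement;
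\item a student and an employer sign a contract before any grades exist.
\end{itemize}
Ostrovsky and Schwarz \cite{OS} modeled both. Beyhaghi, Dikkala and Tardos \cite{BDT} bounded the price of anarchy of the resulting games, taking a student of ability $a$ in a job of quality $q$ to contribute $f(q)g(a)$. For uniform abilities, increasing $f$ and increasing concave $g$, they proved a bound of $2$. For welfare $aq$, their main theorem on strategic grading gives $1.36$ for the connected equilibrium, in which the schools' ranges of grades overlap. Their upper and lower bounds for welfare $aq$ do not meet in either game.

\medskip\noindent{\bf Our results}

\noindent The table lists the price of anarchy for uniform abilities. The early contracting rows assume informative grades. The previous bound for each entry of the last column was $2$.
\begin{center}\small
\begin{tabular}{l|c|c|c}
Equilibria & $aq$, in \cite{BDT} & $aq$, here & concave $f,g$\\\hline
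Grading, connected & $[1.07,1.36]$ & $\frac12+\frac1{\sqrt3}\approx1.077$ & $\le1.17$\\
Grading, all & $[1.07,2]$ & $[1.207,1.35]$ & $\le1.5$\\
Early, all & $[1.22,2]$ & $2$ & $2$\\
Early, late market has all abilities & $[1.11,2]$ & $[1.32,1.35]$ & $\le1.5$\\
Early, uniform schools, late market nonempty & $[1.11,4/3]$ & $4-2\sqrt2\approx1.172$ & $\le1.29$
\end{tabular}
\end{center}
Rows one, three and five close the three gaps left in \cite{BDT}. We do not determine the exact values in rows two and four.

In Section~\ref{sec:gen} we first find the exact loss under arbitrary grading policies, without assuming that abilities are uniform or that $g$ is concave. We then isolate a weak incentive condition: no group of students would gain by having its abilities revealed. This condition yields the upper bounds in rows two and four.

Section~\ref{sec:grade} contains our main theorem. Let the ability distribution be continuous with support $[0,1]$, and let $\mu_t$ and $\sigma_t^2$ be the mean and variance of the abilities above $t$. For welfare $aq$, the price of anarchy of connected grading equilibria is exactly $\sup_{0\le t<1}R_t$, where
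\begin{equation}\label{eq:Rt}
R_t=\frac12\left(1+\sqrt{1+\frac{\sigma_t^2}{\mu_t(\mu_t-t)}}\right).
\end{equation}
Section~\ref{sec:early} treats early contracting. The lower bound examples are in the appendix.

\medskip\noindent{\bf Related work}

\noindent The closest work is \cite{BDT}, whose games and welfare measure we use. We know of no later improvement of its bounds. The structure of connected equilibria is due to Ostrovsky and Schwarz \cite{OS}: grades have no atoms, placement is convex in the grade, and pooling occurs only where placement is linear. We reprove these facts in the form we need. Roth and Xing \cite{RX} document early contracting in many markets.

Grading is a persuasion problem in which only posterior means matter; see Dworczak and Martini \cite{DM}. Boleslavsky and Cotton \cite{BC} study grading by competing schools that also invest in quality. Banerjee, Kempe and Kleinberg \cite{BKK} and Banerjee, Munagala, Shen and Wang \cite{BMSW} bound the price of anarchy when finitely many senders compete to be selected by one principal, which is a different game. Bounding welfare by a weighted sum of deviation inequalities, as we do in Section~\ref{sec:gen}, is in the spirit of smoothness arguments \cite{Ro}.

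\section{Preliminaries}
There is a unit mass of students and a unit mass of jobs. Schools are infinitesimal and come in finitely many types. The aggregate distribution function $F$ of abilities is continuous and strictly increasing on $[0,1]$. The job of rank $u\in[0,1]$ has quality $Q(u)$, where $Q$ is continuous and strictly increasing from $0$ to $1$. The functions $f,g$ are continuous, nonnegative, nondecreasing and not identically zero. All agents are risk neutral.

An \emph{outcome} is a joint law of a student's ability $A\sim F$ and the uniformly distributed rank $U$ of her job. Put $P=f\circ Q$ and $x(u)=\E[A\mid U=u]$. The welfare and the optimal welfare are
\[
W=\E[P(U)g(A)],\qquad \OPT=\int_0^1P(u)\,g(F^{-1}(u))\,du .
\]
The \emph{price of anarchy} of a class of equilibria is the supremum of $\OPT/W$ over $Q$, over school types with aggregate $F$, and over equilibria in the class.

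We use two standard decompositions. A concave $f$ or $g$ is a nonnegative constant plus a nonnegative mixture of the functions $\min(\cdot,M)$, $0<M\le1$. Also, with $z(r)=\inf\{u:P(u)>r\}$,
\begin{equation}\label{eq:layer}
P(u)=\int_0^{P(1)}\mathbf 1[u>z(r)]\,dr\qquad(u>0).
\end{equation}
To \emph{integrate over thresholds} means to substitute $z=z(r)$ and integrate over $0\le r<P(1)$.

\paragraph{The grading game}
Each school chooses a possibly random grade $X$, labeled so that $\E[A\mid X]=X$ within the school. As in \cite{OS,BDT}, schools of one type may be taken to grade alike. Jobs are assigned in order of grades, with ties broken at random. Let $G$ be the aggregate distribution of grades and $\phi(s)$ the expected job quality obtained with grade $s$. In an \emph{equilibrium}, each school maximizes its average of $\phi(X)$, holding $\phi$ fixed. Let $\underline x$ and $\bar x$ be the ends of the support of $G$. The equilibrium is \emph{connected} if each point of $(\underline x,\bar x)$ has a neighborhood inside the support of some school's grades.

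By Strassen's theorem \cite{St}, a group of students can be given a prescribed distribution of grades if and only if every convex function has no larger mean under that distribution than under the group's abilities. This holds in particular if the means agree and the grade quantile function minus the ability quantile function is first nonnegative and then nonpositive.

\paragraph{The early contracting game}
Grading policies are fixed and public. Some students sign early, when only their school is known, so they are random members of their schools. The others form the \emph{late market} and receive the remaining jobs in order of grades. A single student or job that chooses to wait is matched according to its position in the late market. An \emph{equilibrium} satisfies two conditions:
\begin{enumerate}
\item[(E1)] No student or job that signs early would gain by waiting.
\item[(E2)] No student and job would both strictly gain by signing early with each other.
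\end{enumerate}
This is Definition 2.9 of \cite{BDT}, read as in Lemma 3.1 and Example 3 of that paper, so that it also applies to schools with no late students.

In an equilibrium $x$ is nondecreasing \cite[Lemma 3.1]{BDT}. Indeed, suppose that a better job holds a student of lower expected ability than a worse job does. If the worse job signed early, (E2) fails. Otherwise the better job signed early, and (E1) fails.

\section{General Setting}\label{sec:gen}
We start with arbitrary grading policies. Let $\mu=\E A$, and let $\check g$ be the largest convex function below $g$ on $[0,1]$.

\begin{theorem}\label{thm:free}
Fix $F$ and $g$ with $\check g(\mu)>0$. The supremum, over $f$ and over grading policies, of the price of anarchy of early contracting is $g(1)/\check g(\mu)$.
\end{theorem}
\begin{proof}
The upper bound refines the argument of \cite[Theorem 3.2]{BDT}. The functions $P$ and $\check g\circ x$ are nondecreasing. The inequalities of Jensen and Chebyshev therefore give $W\ge\int P\,\check g(x)\ge\check g(\mu)\int P$, while $\OPT\le g(1)\int P$.

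For the lower bound, take a law on at most two points with mean $\mu$ under which $g$ has mean $\check g(\mu)$. Form a school type of small mass $p$ that approximates this law and has mean slightly above $\mu$. Put everyone else in a second type, and release no grades. The outcome without early contracts is an equilibrium in which the first type fills the top $p$ jobs. Take $f(q)=(q-Q(1-p))_+$ and let $p$ and the approximation error tend to zero.
\end{proof}

For uniform $F$ and concave $g$ with $g(0)=0$ this value is $2$. A better bound must therefore restrict $f$ or use incentives. A student known to have ability $a$ is preferred by every job that expects less than $a$, so she can claim quality
\[
J(a)=\sup\{Q(u):x(u)<a\},\qquad \sup\emptyset=0 .
\]

\begin{definition}
An outcome is \emph{disclosure-proof} if $x$ is nondecreasing and $\E[J(A)\mid U]\le Q(U)$ almost surely.
\end{definition}

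\begin{theorem}\label{thm:dp}
Suppose that abilities are uniform and $f$ is concave. Every disclosure-proof outcome has $\OPT\le1.35\,W$ if $g(a)=a$, and $\OPT\le\frac32W$ if $g$ is concave.
\end{theorem}

Examples~\ref{ex:convex} and~\ref{ex:thin} show that the ratio can approach $2$ if either concavity of $f$ or disclosure-proofness is dropped.

The idea is that a large loss requires many able students in low-ranked jobs, and then the holders of those jobs would gain from disclosure. The first lemma below makes this precise for one threshold. The second passes from linear to concave $g$. Both are proved in the appendix.

\begin{lemma}\label{lem:thr}
Let abilities be uniform and $x$ nondecreasing, and set $R=1.35$, $b=0.73$, $c=0.85$. For $z\in[0,1)$ put $t_z=\inf_{u>z}x(u)$ and $m_z(v)=\Pr[A>t_z,\ U\le v]$. Then
\[
\int_z^1\big(u-Rx(u)\big)\,du\le c\int_0^b\big(m_z(v)-(v-z)_+\big)\,dv .
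\]
\end{lemma}

\begin{lemma}\label{lem:tr}
Let abilities be uniform, and fix an outcome and $f$. Suppose that $\OPT\le RW$ for $g(a)=a$, and that $\varepsilon>0$ satisfies $(R-1)\big(1+\frac1{5\varepsilon}\big)\le\varepsilon$. Then $\OPT\le(1+\varepsilon)W$ for every concave $g$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
By Jensen's inequality, $\E[f(J(A))\mid U]\le P(U)$. If $a>t_{z(r)}$, then some $u>z(r)$ has $x(u)<a$, so $f(J(a))\ge P(u)>r$. Hence $f(J(a))\ge\int\mathbf 1[a>t_{z(r)}]\,dr$. For every $v$ we obtain
\[
\int m_{z(r)}(v)\,dr\le\E[f(J(A));\,U\le v]\le\int_0^vP(u)\,du=\int(v-z(r))_+\,dr .
\]
Now integrate Lemma~\ref{lem:thr} over thresholds. By \eqref{eq:layer} the left side becomes $\OPT-1.35W$ for $g(a)=a$, and the right side is at most $0$. For concave $g$, apply Lemma~\ref{lem:tr} with $\varepsilon=1/2$.
\end{proof}

\section{Fully Strategic Grading Game}\label{sec:grade}
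Recall $R_t$ from \eqref{eq:Rt}, where $\mu_t=\E[A\mid A>t]$ and $\sigma_t^2=\mathrm{Var}(A\mid A>t)$.

\begin{theorem}\label{thm:main}
Let $F$ be continuous and strictly increasing on $[0,1]$. For welfare $aq$, the price of anarchy of connected grading equilibria is $\sup_{0\le t<1}R_t$. The upper bound holds also for welfare $f(q)a$ with $f$ concave. The lower bound needs only one school type.
\end{theorem}

\begin{corollary}\label{cor:main}
For connected grading equilibria:
\begin{enumerate}
\item[(i)] With uniform abilities, the price of anarchy is $\frac12+\frac1{\sqrt3}$ for welfare $aq$, and at most $1.17$ for concave $f$ and $g$.
\item[(ii)] With mean ability $\mu$ and welfare $aq$, it is at most $\frac12(1+\mu^{-1/2})$. No smaller bound depends on $\mu$ alone.
\end{enumerate}
\end{corollary}
The bound in \cite[Corollary 3.3]{BDT} for the setting of (ii) is $1/\mu$.

We need two structural lemmas, based on \cite{OS}, and one moment inequality.

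\begin{lemma}\label{lem:atoms}
In every grading equilibrium $G$ is continuous, $\phi=Q\circ G$, and the outcome is disclosure-proof.
\end{lemma}
\begin{proof}
Suppose that $G$ has an atom at $s$. Then $\phi(s)<Q(G(s))$, and some school gives grade $s$ to a positive fraction of its students, whose abilities are atomless. Splitting off the weakest $\eta$ fraction of this group raises the grade of the rest above $s$. The group's average placement becomes at least $(1-\eta)Q(G(s))$, which exceeds $\phi(s)$ for small $\eta$. So $G$ is continuous, $U=G(X)$, $x$ is the quantile function of $G$, and $\phi=Q\circ G$.

If $x(u)<a$ then $u\le G(a)$, so $J\le\phi$. A school may reveal the abilities behind any set of its grades. This is not profitable, so $\E[\phi(A)\mid X]\le\phi(X)=Q(U)$.
\end{proof}

\begin{lemma}\label{lem:struct}
In a connected equilibrium there is a nonnegative measure $\nu$ on $[0,\bar x)$ such that $\phi(s)=\int(s-t)_+\,d\nu(t)$ for $s\in[0,\bar x]$. For $\nu$-almost every $t$, the events $\{X>t\}$ and $\{A>t\}$ agree almost surely.
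\end{lemma}
\begin{proof}
Let $s_1,s_2$ lie in the support of one school's grades. The school can merge small groups with grades near $s_1$ and $s_2$, in any proportion. Since $\phi$ is continuous, it must lie below its chord between these points. By connectedness $\phi$ is locally convex, and so convex, on $(\underline x,\bar x)$. It is nondecreasing and vanishes on $[0,\underline x]$, so it is convex on $[0,\bar x]$. This gives $\nu$.

Consider the following deviation within each group of students who share a school type and a grade $X<\bar x$. If the group has abilities above $\bar x$, pool its best students so that the pool has mean exactly $\bar x$. Reveal everyone else. The revealed students are the weakest in the group, and they have positive mass because $X<\bar x$.

The new grade $X'$ is at most $\bar x$ and has mean $X$ within each group. Thus $\E(X'-t)_+\ge\E(X-t)_+$ for all $t$. Since $\E\phi(X')\le\E\phi(X)$, equality holds for $\nu$-almost every $t$. For such $t$, almost every group has $X'$ on one side of $t$. If $X<t$, then $X'\le t<\bar x$, so there is no pool and $A\le t$. If $X>t$, then the revealed students have ability at least $t$, and so does the whole group. Neither $A$ nor $X$ has atoms, and the claim follows.
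\end{proof}

The next inequality holds because a small spread in grades means a small spread in job quality, so that little is lost by misplacing students.

\begin{lemma}\label{lem:mom}
Let $Y$ and $Z\ge t\ge0$ be bounded random variables with common mean $\mu_t>t$, and let $\mathrm{Var}\,Y=\sigma_t^2$. For any $s$, the variable $\psi=(\min(Z,s)-t)_+$ satisfies $\E[Y\psi]\le R_t\,\E[Z\psi]$.
\end{lemma}
\begin{proof}
Let $\psi$ have mean $p$ and variance $\tau^2$. We may assume $p>0$. Put $\xi=Z-t$. As a function of $\xi$, the variable $\psi$ is nondecreasing and $\psi/\xi$ is nonincreasing. Hence $(\psi-\psi')(\xi\psi'-\xi'\psi)\ge0$ for an independent copy $(\xi',\psi')$. Taking expectations gives $p\,\E[\xi\psi]\ge(\mu_t-t)(p^2+\tau^2)$, that is,
\[
\E[Z\psi]\ge\mu_tp+(\mu_t-t)\tau^2/p .
\]
By Cauchy--Schwarz, $\E[Y\psi]\le\mu_tp+\sigma_t\tau$. Therefore
\[
R_t\E[Z\psi]-\E[Y\psi]\ge(R_t-1)\mu_tp+R_t(\mu_t-t)\tau^2/p-\sigma_t\tau\ge0 .
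\]
The last step is the inequality of arithmetic and geometric means, since $4R_t(R_t-1)\mu_t(\mu_t-t)=\sigma_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A constant $f$ gives $\OPT=W$, so it suffices to treat $f(q)=\min(q,M)$. Choose $s\le\bar x$ with $\phi(s)=M$. By Lemma~\ref{lem:struct},
\[
P(u)=\phi(\min(x(u),s))=\int\psi_t(u)\,d\nu(t),\qquad \psi_t(u)=(\min(x(u),s)-t)_+ .
\]
For $\nu$-almost every $t$ we have $G(t)=F(t)$ and $\E[X\mid X>t]=\E[A\mid X>t]=\mu_t$. For such $t$, the function $\psi_t$ vanishes below rank $F(t)$. Apply Lemma~\ref{lem:mom} to $Y=F^{-1}(u)$ and $Z=x(u)$, with $u$ uniform on $(F(t),1)$. This gives $\int F^{-1}\psi_t\,du\le R_t\int x\psi_t\,du$. Integration against $\nu$ yields $\OPT\le(\sup_tR_t)W$. Example~\ref{ex:main} approaches $R_t$ for each $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For uniform $F$, the fraction in \eqref{eq:Rt} equals $\frac{1-t}{3(1+t)}$, which is largest at $t=0$. Lemma~\ref{lem:tr} then applies with $\varepsilon=0.17$. For general $F$ we have $\sigma_t^2\le(\mu_t-t)(1-\mu_t)$, so the radicand in \eqref{eq:Rt} is at most $1/\mu_t\le1/\mu$. At $t=0$ it tends to $1/\mu$ as $F$ approaches the law on $\{0,1\}$ with mean $\mu$.
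\end{proof}

Equilibria that are not connected can lose more, but still less than the factor $1.36$.

\begin{theorem}\label{thm:all}
With uniform abilities, the price of anarchy over all grading equilibria lies in $[\frac{1+\sqrt2}2,\,1.35]$ for welfare $aq$. It is at most $3/2$ for concave $f$ and $g$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:atoms}, Theorem~\ref{thm:dp} and Example~\ref{ex:disc}.
\end{proof}

\section{Early Contracting with Informative Grading}\label{sec:early}
In this section abilities are uniform and grades reveal them exactly. Call an equilibrium \emph{thick} if the abilities in the late market have support $[0,1]$. This holds, for instance, if a positive fraction of every school type waits.

\begin{theorem}\label{thm:thick}
With uniform abilities, informative grades and welfare $aq$, the price of anarchy of early contracting is exactly $2$. Over thick equilibria it lies in $[1.32,1.35]$. For concave $f$ and $g$, the price of anarchy over thick equilibria is at most $3/2$.
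\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:free} and Example~\ref{ex:thin}.

In a thick equilibrium, let $\hat Q(a)$ be the quality that ability $a$ obtains in the late market. If $x(u)<a$, some late students have abilities in $(x(u),a)$. They hold jobs of rank above $u$, so $\hat Q(a)\ge Q(u)$. Thus $J\le\hat Q$. A late student has $\hat Q(A)=Q(U)$. By (E1), an early student's job is at least the average of $\hat Q(A)$ over her school. So the outcome is disclosure-proof, and Theorem~\ref{thm:dp} applies. Example~\ref{ex:thick} gives the lower bound.
\end{proof}

For identical schools we obtain the exact value. Like the proof of the bound $4/3$ in \cite{BDT}, ours needs a nonempty late market, so that the value of waiting is defined.

\begin{theorem}\label{thm:id}
Suppose that every school has uniform abilities on $[0,1]$ and grades are informative. Over equilibria whose late market has positive mass, the price of anarchy is $4-2\sqrt2$ for welfare $aq$. It is at most $1.29$ for concave $f$ and $g$.
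\end{theorem}
\begin{proof}
Let $f$ be concave, $g(a)=a$ and $R=4-2\sqrt2$, so that $(1-R/2)^2=R-1$. Let the late market have mass $2\alpha$. There is no loss if $\alpha=1/2$, so assume $0<\alpha<1/2$.

Since $x$ is nondecreasing, it rises linearly from $0$ to $1/2$ on $[0,\alpha]$, equals $1/2$ on the early ranks $[\alpha,1-\alpha]$, and then rises linearly to $1$ (compare \cite[Lemma 5.1]{BDT}). By (E1) and Jensen's inequality, $P(\alpha)$ is at least the average of $P$ over the late ranks. By \eqref{eq:layer}, this says that
\[
\ell(z)=\begin{cases}z/(2\alpha)&z<\alpha,\\-1/2&\alpha\le z\le1-\alpha,\\-(1-z)/(2\alpha)&z>1-\alpha\end{cases}
\]
has a nonnegative integral over thresholds. Put $D(z)=\int_z^1(u-Rx(u))\,du$ and $\gamma=(R-1-R\alpha/2)_+$. To prove $\OPT\le RW$, it suffices to show that $D+\gamma\ell\le0$.

On $[\alpha,1-\alpha]$ we have
\[
D(z)=\frac{R-1}2-\frac{R\alpha}4-\frac{(z-R/2)^2}2\le\frac\gamma2 ,
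\]
as required. On each outer interval $D+\gamma\ell$ is convex, since $D''=R/(2\alpha)-1>0$, so we need only check endpoints. The point $1-\alpha$ has been covered. The values at $0$ and $1$ are $(1-R)/2$ and $0$. The left limit at $\alpha$ is $D(\alpha)+\gamma/2$. This equals $-\alpha^2/2$ if $\gamma>0$, and is nonpositive by the display if $\gamma=0$.

Lemma~\ref{lem:tr} now applies with $\varepsilon=0.29$. Example~\ref{ex:id} gives the lower bound.
\end{proof}

\begin{thebibliography}{9}
\bibitem{BKK} S. Banerjee, D. Kempe and R. Kleinberg. Threshold tests as quality signals: optimal strategies, equilibria, and price of anarchy. arXiv:2110.10881, 2021.
\bibitem{BMSW} S. Banerjee, K. Munagala, Y. Shen and K. Wang. The price of competitive information disclosure. arXiv:2504.10459, 2025.
\bibitem{BDT} H. Beyhaghi, N. Dikkala and \'E. Tardos. Effect of strategic grading and early offers in matching markets. arXiv:1507.02718, 2015.
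\bibitem{BC} R. Boleslavsky and C. Cotton. Grading standards and education quality. \emph{American Economic Journal: Microeconomics} 7:248--279, 2015.
\bibitem{DM} P. Dworczak and G. Martini. The simple economics of optimal persuasion. \emph{Journal of Political Economy} 127:1993--2048, 2019.
\bibitem{OS} M. Ostrovsky and M. Schwarz. Information disclosure and unraveling in matching markets. \emph{American Economic Journal: Microeconomics} 2(2):34--63, 2010.
\bibitem{RX} A. Roth and X. Xing. Jumping the gun: imperfections and institutions related to the timing of market transactions. \emph{American Economic Review} 84:992--1044, 1994.
\bibitem{Ro} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62(5), 2015.
\bibitem{St} V. Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36:423--439, 1965.
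\end{thebibliography}

\appendix
\section{Appendix: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Write $t=t_z$ and $m=m_z$, and put $S^-=\int(t-x)_+$ and $S^+=\int(x-t)_+$. Since $S^--S^+=t-\frac12$, there is $e\ge0$ with
\[
S^-=(t-\tfrac12)_++e,\qquad S^+=(\tfrac12-t)_++e .
\]
We have $\int_z^1x=t(1-z)+S^+$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Lambda(t)-Re\le c\int_0^bm(v)\,dv,
\end{equation}
where $\Lambda(t)=H(t)-R(\frac12-t)_+$ and
\[
H(t)=\max_{0\le\zeta\le1}\Big\{\frac{1-\zeta^2}2-Rt(1-\zeta)+\frac c2(b-\zeta)_+^2\Big\}.
\]
The function $H$ is convex, being a maximum of affine functions. The maximand is concave in $\zeta$, and maximizing gives
\[
H(t)=\begin{cases}\frac12-Rt+\frac12cb^2&Rt\le cb,\\[2pt]
\frac12(1-Rt)_+^2+\frac c{2(1-c)}(b-Rt)_+^2&Rt\ge cb.\end{cases}
\]
If $t\ge0.741$, then $\Lambda(t)=0$ and \eqref{eq:goal} holds. If $t\le0.38$, then $\Lambda(t)=0.0514825$. In this case $m(v)\ge v-t$ gives $c\int_0^bm\ge c(b-t)^2/2\ge0.052$, so \eqref{eq:goal} holds again.

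For the remaining $t$ we need a better bound on $m=m(v)$. Among the students with $U\le v$, a mass $v-m$ has ability at most $t$ and a mass $m$ has ability above $t$. Their abilities have density at most $1$. Their total ability is thus at most that of the set $[t-v+m,t]\cup[1-m,1]$. Hence
\[
S^-\ge\E[t-A;\,U\le v]\ge\frac{(v-m)^2}2-m(1-t)+\frac{m^2}2=\frac{v^2}2-m(v+1-t)+m^2 .
\]
For any $K>0$, put $d=1-t-K$. Since $m^2-m(v+d)\ge-(v+d)^2/4$, we get
\[
Km(v)\ge\frac{v^2}2-\frac{(v+d)^2}4-S^- .
\]
Integrate this over $[v_0,b]$, and use $m\ge0$ on $[0,v_0]$. Provided $c(b-v_0)/K\le R$, we obtain $c\int_0^bm\ge B(t)-Re$, where
\[
B(t)=\frac cK\left[\frac{b^3-v_0^3}6-\frac{(b+d)^3-(v_0+d)^3}{12}-(b-v_0)(t-\tfrac12)_+\right].
\]
For fixed $K$ and $v_0$, the function $B$ is concave in $t$. The function $\Lambda$ is convex on each side of $1/2$. So on each interval below it suffices to check $\Lambda\le B$ at the two endpoints. Values of $\Lambda$ are rounded up and values of $B$ are rounded down.
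\begin{center}
\begin{tabular}{c|cc|cc|cc}
&&&\multicolumn{2}{c|}{left endpoint}&\multicolumn{2}{c}{right endpoint}\\
range of $t$&$K$&$v_0$&$\Lambda$&$B$&$\Lambda$&$B$\\\hline
$[0.38,0.50]$&0.75&0.10&0.05149&0.05288&0.06139&0.06252\\
$[0.50,0.55]$&0.70&0.20&0.06139&0.06204&0.03316&0.03372\\
$[0.55,0.61]$&0.80&0.40&0.03316&0.03517&0.01558&0.01608\\
$[0.61,0.68]$&0.85&0.55&0.01558&0.01572&0.00337&0.00404\\
$[0.68,0.741]$&0.90&0.67&0.00337&0.00348&0&0.00018
\end{tabular}
\end{center}
Every row has $c(b-v_0)/K<1<R$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tr}]
Put $\rho=1+\varepsilon$ and $k=1/(5\varepsilon)$. A constant $g$ gives $\OPT=W$, so it suffices to treat
\[
g(a)=\min(a/M,1)=a+h(a),\qquad h(a)=\min(\beta a,1-a),\quad\beta=\frac{1-M}M .
\]
Subscripts $1$ and $h$ will denote welfare computed with the identity and with $h$ in place of $g$, where $\OPT_h=\int Ph$. We claim that for every $z\in[0,1)$,
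\begin{equation}\label{eq:h}
\int_z^1\big(h(u)-ku\big)\,du\le\E[\rho h(A)-kA;\,U>z].
\end{equation}
Integrating \eqref{eq:h} over thresholds gives $\OPT_h\le\rho W_h+k(\OPT_1-W_1)$. The lemma follows, because then
\[
\OPT_1+\OPT_h\le\big(1+(1+k)(R-1)\big)W_1+\rho W_h\le\rho(W_1+W_h).
\]

To prove \eqref{eq:h}, assume $z>0$, as the case $z=0$ is immediate, and put $y=1-z$. The students with $U>z$ have mass $y$ and ability density at most $1$. If $\rho\beta\le k$, then $\rho h(a)-ka$ is nonincreasing. The right side of \eqref{eq:h} is then smallest when these students fill $[z,1]$, and the claim is clear.

Otherwise $\rho h(a)-ka$ is concave with its peak at $M$. The right side is smallest when the students fill $[0,l]\cup[l+z,1]$ for some $l\in[0,y]$ with $l\le M\le l+z$. For that set, twice the left side minus twice the right side is
\[
\Gamma=2\int_z^1h-\rho y^2+2l(\rho y-kz)-\rho l^2/M .
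\]
Since $2\int_z^1h\le y^2$, we have $\Gamma\le0$ when $\rho y\le kz$. So let $\rho y>kz$, and put $\Delta=2kyz-k^2z^2/\rho>0$. Maximizing over real $l$ gives
\[
\Gamma\le2\int_z^1h-\rho y^2+M(\rho y^2-\Delta).
\]
For $M\le z$ the integral does not depend on $M$ and the bound increases with $M$, so we may assume $M\ge z$. Then $2\int_z^1h=(1-M)(1-z^2/M)$, and the bound becomes
\[
\Gamma/M\le\beta(2yz-\varepsilon y^2)-\beta^2z^2-\Delta .
\]
This is nonpositive if $2yz-\varepsilon y^2\le2z\sqrt\Delta$. Put $s=\varepsilon y/z$, so that $s>1/(5\rho)$. The condition is trivial for $s\ge2$. For $s<2$ it reads
\[
s^2(2-s)^2\le\frac85s-\frac4{25\rho}.
\]
For $s\le1/5$ the right side is at least $4s/5\ge4s^2$, so the inequality holds. On $[1/5,2]$ the left side has derivative at most $8/(3\sqrt3)<8/5$, so it continues to hold.
\end{proof}

\section{Lower bound examples for the price of anarchy}
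Welfare is $aq$ except in Example~\ref{ex:convex}. Abilities are uniform except in Example~\ref{ex:main}.

\begin{example}[connected grading]\label{ex:main}
Take one school type with distribution $F$. Fix $t$, and put $\lambda=1/(2R_t)$. For small $\delta>0$ let $\chi(a)=a$ on $[0,t]$, and
\[
\chi(a)=\min\{t+(a-t)/\delta,\ c_\delta+\lambda(a-\mu_t)\}\qquad(a>t).
\]
Choose $c_\delta\ge\mu_t$ so that $\E[\chi(A)\mid A>t]=\mu_t$. Then $c_\delta\to\mu_t$ as $\delta\to0$. On $[t,1]$ the function $\chi(a)-a$ is concave, vanishes at $t$ and has mean zero, so it is first nonnegative and then nonpositive. By Strassen's theorem, schools can reveal the abilities below $t$ and grade the rest so that $X$ has the law of $\chi(A)$.

Let $p(s)$ be proportional to $\delta s+(s-t)_+$, with $p(\chi(1))=1$, and set $Q=p\circ\chi\circ F^{-1}$. Then $\phi=\min(p,1)$. Since $p$ is convex, any alternative grade $X'$ satisfies
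\[
\E\phi(X')\le\E p(X')\le\E p(A)=\E\phi(X).
\]
So this is an equilibrium, and it is connected. Put $C=\mu_t(\mu_t-t)$, so that $\sigma_t^2=4R_t(R_t-1)C$. As $\delta\to0$,
\[
\frac{\OPT}W\to\frac{C+\lambda\sigma_t^2}{C+\lambda^2\sigma_t^2}=\frac{2R_t-1}{(2R_t-1)/R_t}=R_t .
\]
\end{example}

\begin{example}[convex $f$]\label{ex:convex}
With one school type and $Q(u)=u^{1/k}$, the grades $x(u)=\frac{k+1}{2k}u^{1/k}$ form a connected equilibrium \cite[Example 2]{BDT}. For $f(q)=q^{k^2}$ and $g(a)=a$ we have $\OPT=1/(k+2)$ and $W\le1/(2k)$. The ratio tends to $2$ as $k\to\infty$.
\end{example}

\begin{example}[grading without connectedness]\label{ex:disc}
Let $z=\sqrt2-1$, and take $t$ slightly below $(1+z^2)/2$. The first school type has the abilities $[t-z,t]$ and reveals them. The second has all other abilities, and its mean $\bar a=(\frac12-zt+\frac{z^2}2)/(1-z)$ is slightly above $t$. It issues grades uniformly on $[t,2\bar a-t]$, which is feasible because this interval is short.

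Let $Q(u)=(1-\eta)(u/z)^k$ on $[0,z]$, and let $Q$ be linear on $[z,1]$. Then $\phi$ is convex on $[0,t]$, so the first type is best responding. For small $\eta$, the line that agrees with $\phi$ on $[t,2\bar a-t]$ is nonnegative at $0$, and hence lies above $\phi$ on $[0,1]$. So the second type is best responding too. Let $k\to\infty$ and $\eta\to0$, and then $t\to(1+z^2)/2$. The ratio tends to $(1+z)/(1+z^2)=(1+\sqrt2)/2$.
\end{example}

\begin{example}[a thin late market]\label{ex:thin}
Let $Q(u)=u^k$ with $k\ge1$. The first school type has the abilities $[\frac12-\delta,\frac12]$. Its students wait and fill the worst $\delta$ jobs. The second type has all other abilities, with mean $\bar a>\frac12$. Its students sign early with all other jobs.

By waiting, an early job would get ability $1/2$ and an early student at most quality $Q(\delta)$, so (E1) holds. Only late jobs could gain from a new early contract, and no student of the second type wants one of them. A job that would gain from a random student of the first type has quality below $Q(\delta/2)$. By convexity of $Q$, she expects at least $Q(\delta/2)$ from waiting. So (E2) holds. We have $\OPT=1/(k+2)$ and $W\le\bar a/(k+1)$. The ratio tends to $2$ as $k\to\infty$ and $\delta\to0$.
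\end{example}

\begin{example}[a thick late market]\label{ex:thick}
For $v\in[0,1]$ define
\[
m(v)=\tfrac12\Big(v+\tfrac12-\sqrt{\tfrac12-(v-\tfrac12)^2}\Big),\qquad
T_v=[\tfrac12-v+m(v),\tfrac12]\cup[1-m(v),1].
\]
The derivative $m'$ increases strictly from $0$ to $1$, and $m^2-(v+\frac12)m+v^2/2=0$. So the sets $T_v$ are nested, and $T_v$ has measure $v$ and mean $1/2$.

Let $n$ be a large multiple of $3$. For $j=1,\dots,n$, type $j$ has mass $(1-\delta)/n$ and is uniform on $T_{j/n}\setminus T_{(j-1)/n}$. Its mean is $1/2$, and the fraction $\pi_j$ of its students above $1/2$ is the average of $m'$ on $[\frac{j-1}n,\frac jn]$. One further type has mass $\delta$ and is uniform on $[0,1]$. This type waits, and fills the lowest and highest $\delta/2$ of the ranks. The other ranks are cut into $n$ equal blocks, and type $j$ signs early with block $j$.

Choose $Q>\pi_j$ throughout block $j$. For $j\le2n/3$ let $Q$ be close to $\pi_j$ on nearly all of the block, and on the later blocks let it be close to $1$. Finally make $Q$ close to $0$ on nearly all of $[0,\delta/2]$. If this last approximation is fine enough, type $j$ expects less from waiting than from any job in its block. An early job would get ability $1/2$ by waiting. So (E1) holds. Only jobs of rank below $\delta/2$ could gain from an early contract. They are worse than every early job, and worse than the value of about $1/2$ that late students expect. So (E2) holds.

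In the limit $x=1/2$, while $Q=m'$ on $[0,\frac23]$ and $Q=1$ above. Since $m(\frac23)=0.23974\ldots$ and $\int_0^{2/3}m=0.05872\ldots$, the ratio tends to
\[
\frac{2\big(\frac23m(\frac23)-\int_0^{2/3}m+\frac5{18}\big)}{m(\frac23)+\frac13}>1.32 .
\]
\end{example}

\begin{example}[uniform schools]\label{ex:id}
This is a limiting form of \cite[Example 4]{BDT}. Let $s=2-\sqrt2$, let $\alpha$ be small, and let the ranks $[\alpha,1-\alpha]$ sign early. On $[\alpha,1]$ choose $Q>1/2$, approximating the step function that equals $1/2$ below $s$ and $1$ above $s$. The average of $Q$ on $[1-\alpha,1]$ lies strictly between $Q(\alpha)$ and $2Q(\alpha)$. We can therefore extend $Q$ to $[0,\alpha]$ so that the late jobs have average quality exactly $Q(\alpha)$.

Every early job is then at least as good as waiting, and would itself get ability $1/2$ by waiting. Every job that expects ability below $1/2$ has quality below $Q(\alpha)$. So (E1) and (E2) hold. As $\alpha$ and the approximation error tend to zero, the ratio tends to $(2-s^2)/(2-s)=4-2\sqrt2$.
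\end{example}

\end{document}
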